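# One Time in Three: How Often Can a Conformal Core Contain the True Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-values of split conformal prediction define a credal set, the conformal core, at every input. We ask how often this set can contain the true conditional distribution of the response. For scores without ties, we prove a ceiling that holds for every score and every data distribution: with $n$ calibration examples, the probability is at most $0.333+75/n$. The constant is sharp to within one percent, since for every $n$ there is a regression problem reaching $\omega+1/\omega-2=0.3303\ldots$, where $\omega e^\omega=1$. For a fixed regular problem, the sharp limiting ceiling is $1/4$, and we give the exact limit under heteroscedastic Gaussian noise. Finally, we characterise the continuous monotone transformations of the p-values that restore a distribution-free guarantee of containing the truth.

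## 1 INTRODUCTION

Split conformal prediction (CP) assigns a p-value $\pi_x(y)$ to every candidate response $y$ at an input $x$. Read as a possibility contour, these p-values bound the probabilities of all events. The distributions that respect the bounds form the *conformal core* $\mathcal M_x$ (Cella and Martin, 2022; Caprio et al., 2025). Chau et al. (2026) develop this representation for split CP and measure uncertainty through its geometry. For common regression scores, they show that the core is the preimage of a single polytope, the rank core, which is the same at every input.

A basic criterion for a credal predictor is the probability that it contains the true conditional distribution $P_x$ (Mortier et al., 2023; Hofman et al., 2026). On that event, the true entropy and all true expectations lie between their lower and upper values over the set. Conformal validity does not promise this, and Chau et al. caution that the core need not identify $P_x$. One might still expect containment to be likely for a good score and favourable data. We therefore study the best case: *over all scores and all distributions, how often can the split-conformal core contain the truth?*

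**Contributions.** We give four results.

**First**, we show that for tie-free scores and large calibration samples, the best possible probability lies between $0.3303$ and $1/3$ (Theorem 3.2). This is the main result. It covers regression with continuous responses, with or without max-to-one normalisation.

**Second**, we show that the sharp limiting ceiling for a fixed regular problem is $1/4$, and we compute the limit for Gaussian noise (Theorem 3.3).

**Third**, we find the exact worst-case failure probability after a monotone transformation of the contour (Proposition 3.4). A square-root transformation gives any prescribed guarantee, whereas no constant multiple does.

**Fourth**, we show that normalised classification and full CP can escape the ceiling, although exact class probabilities do not ensure containment (Proposition 3.5).

## 2 PRELIMINARIES

**Notation.** The spaces $\mathcal X$ and $\mathcal Y$ are standard Borel. For a law $P$ on $\mathcal X\times\mathcal Y$, let $P_x$ be the conditional law of $Y$ given $X=x$. We write $z_+=\max\{z,0\}$.

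### 2.1 Split-conformal cores

We condition on the training fit, so the measurable score $s:\mathcal X\times\mathcal Y\to\mathbb R$ is fixed. Auxiliary randomisation of the score is included in the input. The calibration examples $(X_i,Y_i)_{i\le n}$ and the test example $(X,Y)$ are i.i.d. with law $P$. With $S_i=s(X_i,Y_i)$, the contour and its core are

$$
\pi_x(y)=\frac{1+\sum_{i=1}^n\mathbf 1\{S_i\ge s(x,y)\}}{n+1},
\qquad
\mathcal M_x=\Big\{Q: Q(A)\le\sup_{y\in A}\pi_x(y)\ \text{for all events }A\Big\},
$$

where $\sup\emptyset=0$. For any measurable contour $\varphi:\mathcal Y\to[0,1]$, we use the standard equivalence

$$
Q\text{ lies in the core of }\varphi\iff Q(\varphi\le t)\le t\ \text{ for all }t\in[0,1]. \tag{1}
$$

Take $A=\{\varphi\le t\}$ for one direction and $t=\sup_A\varphi$ for the other.

**Assumption 2.1 (No ties).** The distribution function $F$ of $s(X,Y)$ is continuous.

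Some such condition is necessary, because a constant score gives the vacuous core.

**Definition 2.2 (Containment probability).** Let $\gamma_n(P,s)=\Pr\{P_X\in\mathcal M_X\}$, where the probability is over the calibration sample and the test input. Let $c_n$ be the supremum of $\gamma_n(P,s)$ over all spaces, laws and scores satisfying Assumption 2.1.

### 2.2 Containment as a boundary-crossing event

Under Assumption 2.1, the variables $F(S_i)$ are uniform. Write $U_{(1)}<\dots<U_{(n)}$ for their order statistics. Let $G_x$ be the distribution function of $F(s(x,Y))$ under $Y\sim P_x$. Then

$$
\mathbb E\,G_X(u)=u,\qquad 0\le u\le1. \tag{2}
$$

**Lemma 2.3.** *Under Assumption 2.1, almost surely, $P_X\in\mathcal M_X$ if and only if $G_X(U_{(j)})\ge j/(n+1)$ for $j=1,\dots,n$.*

We also use the theorem of Daniels (1945):

$$
\Pr\{U_{(j)}\ge jd\ \text{ for all }j\le n\}=1-nd,\qquad 0\le d\le 1/n. \tag{3}
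$$

## 3 FROM CONFORMAL CORES TO CONTAINMENT PROBABILITIES

All proofs are in Appendices A and B.

### 3.1 Pivotal scores

A score is *pivotal* if $s(X,Y)$ is independent of $X$. Residuals standardised by the true location and scale are an example. Such scores are ideal for conditional coverage. For them $G_x(u)=u$, and (3) gives a baseline.

**Proposition 3.1 (Pivotal scores).** *Under Assumption 2.1, a pivotal score has $\gamma_n=1/(n+1)$. For an arbitrary score, the probability that $P_x\in\mathcal M_x$ for almost every $x$ simultaneously is at most $1/(n+1)$.*

The value $1/(n+1)$ is the fraction of the simplex occupied by the rank core, which is a polytope of the type studied by Stanley and Pitman (2002).

### 3.2 A ceiling for all scores and distributions

A score that is not pivotal can do better, by overcovering at some inputs and giving up on the others. Equation (2) limits how much coverage can be moved in this way. Let $\omega=0.567143\ldots$ solve $\omega e^\omega=1$.

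**Theorem 3.2 (Universal ceiling).** *For every $n\ge1$,*

$$
0.3303\ldots=\omega+\frac1\omega-2\ \le\ c_n\ \le\ 0.333+\frac{75}{n}. \tag{4}
$$

*The lower bound remains valid if the supremum is restricted to absolute-residual scores, an exact regression function and responses with conditional densities. Moreover,*

$$
c_n\le\frac e2\prod_{j=1}^n q_j^{\,q_j},
\qquad
q_j=\frac1{n+1}\binom nj\Big(\frac j{2n}\Big)^{j-1}\Big(1-\frac j{2n}\Big)^{n-j-1}. \tag{5}
$$

Thus $c_n<1/3$ for all sufficiently large $n$. Bound (5) is useful for small samples: it gives $c_4<0.49$ and $c_{10}<0.40$.

The lower bound gives up on a fraction $1-\omega$ of the inputs. Every other input has its score spread over a lattice, and the lattices are staggered so that together they tile an interval.

For the upper bound, containment at $x$ is the event that the order statistics stay above the quantiles of $G_x$. Its probability is log-concave in these quantiles. The tangent plane at a linear boundary has coefficients close to the Borel distribution. We then construct a dual certificate that bounds the probability by a sum of functions of single quantiles. The mean of that sum is controlled by (2).

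### 3.3 Fixed regression problems

The problems giving the lower bound depend on $n$. Call a fixed pair $(P,s)$ *regular* if it satisfies Assumption 2.1 and

$$
\lambda(x)=\lim_{u\downarrow0}G_x(u)/u
$$

exists for almost every $x$. For the score $|y-\hat f(x)|$, suppose the conditional densities $p_x$ are continuous and uniformly bounded, and $\mathbb E\,p_X(\hat f(X))>0$. Dominated convergence then gives regularity, with $\lambda(x)=p_x(\hat f(x))/\mathbb E\,p_X(\hat f(X))$.

**Theorem 3.3 (Sharp ceiling for regular problems).**

*(a) Every regular pair satisfies*

$$
\limsup_{n\to\infty}\gamma_n\le\mathbb E\Big(1-\frac1{\lambda(X)}\Big)_+\le\frac14 .
$$

*(b) Let $Y=f(X)+\sigma(X)Z$, where $\sigma>0$ and $Z$ is standard normal and independent of $X$. Take $s(x,y)=|y-f(x)|$, and suppose the harmonic mean $\bar\sigma=1/\mathbb E[1/\sigma(X)]$ is positive. Then*

$$
\lim_{n\to\infty}\gamma_n=\mathbb E\Big(1-\frac{\sigma(X)}{\bar\sigma}\Big)_+ .
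$$

If $\sigma(X)$ is uniform on $\{1,M\}$ with $M>1$, the limit is $(1-1/M)/4$. The constant $1/4$ is therefore sharp. In this model, containment comes entirely from the score's failure to adapt to the noise level. Dividing the residual by the true $\sigma(x)$ reduces the probability to $1/(n+1)$.

### 3.4 Enlarging the core

Let $h:[0,1]\to[0,1]$ be continuous, nondecreasing and positive on $(0,1]$, with $h(1)=1$. Write $\mathcal M_x^h$ for the core of $h\circ\pi_x$.

**Proposition 3.4 (Exact worst case after transformation).**

$$
\sup_{n,P,s}\Pr\{P_X\notin\mathcal M_X^h\}
=\min\Big\{1,\ \int_0^1\frac{\mathbf 1\{h(t)<1\}}{h(t)}\,dt\Big\}.
$$

*The supremum is the same with or without Assumption 2.1.*

For $h(t)=\min\{1,\kappa t\}$, the integral diverges for every $\kappa>0$. For $h(t)=\min\{1,\sqrt{2t/\eta}\}$ with $0<\eta<1$, it equals $\eta$. The resulting core contains $P_X$ with probability at least $1-\eta$, and the constant $2$ cannot be reduced. The guarantee is expensive: the transformed region at error level $\alpha$ is the original region at level $\eta\alpha^2/2$.

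### 3.5 Normalisation, classification and full CP

Chau et al. (2026) raise the contour to one at a maximiser $y_x^\star$. Let $\tilde\gamma_n$ be the containment probability after this normalisation.

**Proposition 3.5 (Scope of the ceiling).**

*(a) Under Assumption 2.1,*

$$
\tilde\gamma_n\le c_n+\Pr\{P_X(\{y_X^\star\})\ge1/(n+1)\}.
$$

*In particular, $\tilde\gamma_n\le c_n$ when the conditional laws are atomless.*

*(b) In finite-label classification, use the randomised APS score (Romano et al., 2020) with the true class probabilities. Then $\tilde\gamma_n\to\Pr\{P_X\text{ is a point mass}\}$.*

*(c) There are a regression problem and a tie-free full-conformal score whose core contains $P_X$ almost surely.*

By (b), there is no ceiling for normalised classification, since deterministic labels give containment in the limit. With noisy labels, however, the oracle APS core eventually excludes the truth.

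## 4 RELATED WORK

**Conformal credal sets.** Cella and Martin (2022) derive a consonant plausibility measure from the conformal transducer. Caprio et al. (2025) identify conformal regions with the imprecise highest density regions of its core, and Chau et al. (2026) extend this correspondence to split CP. Caprio et al. (2025, Section 4) also remark informally that the core contains the true distribution. A fixed score is a special case of their setting, so Proposition 3.1 shows that this fails for the realised core. Their correspondence theorem is unaffected. Javanmardi et al. (2024) obtain containment guarantees for different credal sets, which are calibrated on observed label distributions.

**Conditional validity.** Coverage given the calibration sample has a beta law at a single level (Vovk, 2012). Bates et al. (2023) and Sarkar and Kuchibhotla (2023) use confidence bands to control all levels at once, while averaging over the input. The impossibility results of Vovk (2012), Lei and Wasserman (2014) and Barber et al. (2021) concern input-conditional guarantees required to hold for all distributions. Theorem 3.2 bounds what happens under the most favourable distribution, conditioning on both the input and the calibration sample. We know of no earlier bound of this kind.

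**Boundary crossing and calibrators.** Proposition 3.1 is a direct application of Daniels' theorem. That theorem and the volume formulas of Stanley and Pitman (2002) evaluate a given boundary, whereas Theorem 3.2 optimises over random boundaries subject to (2). The upper bound in Proposition 3.4 is Markov's inequality for a p-to-e calibrator (Vovk and Wang, 2021). Colombo (2026) gives a single-level Markov bound on conditional coverage. Our proposition treats all levels together and includes the converse.

## 5 SUMMARY AND DISCUSSION

With continuous responses, a tie-free score and a large calibration sample, the split-conformal core misses the true conditional distribution at least two times in three. Improving the fitted model cannot remove this limit. Summaries of the core remain meaningful descriptions of the contour, but reading them as bounds on features of $P_x$ needs a separate justification.

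The ceiling concerns exact membership and is driven by the innermost regions. It does not imply that $P_x$ is far from the core, and it does not affect marginal coverage. We have not determined the exact asymptotic value of $c_n$ within $[0.3303,0.333]$.

## References

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*, 10.

Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. (2023). Testing for outliers with conformal p-values. *Annals of Statistics*, 51.

Caprio, M., Sale, Y., and Hüllermeier, E. (2025). Conformal prediction regions are imprecise highest density regions. arXiv:2502.06331.

Cella, L. and Martin, R. (2022). Validity, consonant plausibility measures, and conformal prediction. *International Journal of Approximate Reasoning*, 141.

Chau, S. L., Zargarbashi, S. H., Sale, Y., and Caprio, M. (2026). Beyond prediction-set size: Quantifying conformal uncertainty through credal geometry. arXiv:2602.01667.

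Colombo, N. (2026). PAC-style bounds on the conditional validity of conformal predictors. arXiv:2611.33023.

Consul, P. C. (1989). *Generalized Poisson Distributions*. Marcel Dekker.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society A*, 183.

Hofman, P., Löhr, T., Muschalik, M., Sale, Y., and Hüllermeier, E. (2026). Efficient credal prediction through decalibration. arXiv:2603.08495.

Javanmardi, A., Stutz, D., and Hüllermeier, E. (2024). Conformalized credal set predictors. *NeurIPS*.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*, 76.

Mortier, T., Bengs, V., Hüllermeier, E., Luca, S., and Waegeman, W. (2023). On the calibration of probabilistic classifier sets. *AISTATS*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

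Romano, Y., Sesia, M., and Candès, E. (2020). Classification with valid and adaptive coverage. *NeurIPS*.

Sarkar, S. and Kuchibhotla, A. K. (2023). Post-selection inference for conformal prediction: Trading off coverage for precision. arXiv:2304.06158.

Stanley, R. P. and Pitman, J. (2002). A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. *Discrete & Computational Geometry*, 27.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. *Annals of Statistics*, 49.

## A PROOFS AND DERIVATIONS

### A.1 Containment and pivotal scores

**Proof of Lemma 2.3.** The contour takes values in $\{1,\dots,n+1\}/(n+1)$, so it suffices to check (1) at $t=1-j/(n+1)$ for $j=1,\dots,n$. At this level, $\{\pi_x>t\}=\{s(x,\cdot)\le S_{(j)}\}$. Containment therefore means that $P_x\{s(x,\cdot)\le S_{(j)}\}\ge j/(n+1)$ for all $j$.

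Only countably many values of $F$ are attained more than once, and the $U_{(j)}$ avoid them almost surely. In that case, $s\le S_{(j)}$ is equivalent to $F(s)\le U_{(j)}$. ∎

**Proof of Proposition 3.1.** For the first claim, apply (3) with $d=1/(n+1)$. For the second, average the inequalities $G_x(U_{(j)})\ge j/(n+1)$ over $x$ using (2), and apply (3) again. ∎

### A.2 Two estimates for boundary probabilities

For $a\in\mathbb R^n$, put $p(a)=\Pr\{U_{(j)}\ge a_j\text{ for all }j\}$. On the region $0\le a_1\le\dots\le a_n\le1$,

$$
p(a)=n!\,\operatorname{Vol}\{z_1\ge\dots\ge z_n\ge0:\ z_j\le1-a_j\text{ for all }j\}.
$$

There it is a homogeneous polynomial of degree $n$ in the variables $1-a_j$.

Let $a_j(x)=\min\{u:G_x(u)\ge j/(n+1)\}\in[0,1]$. Lemma 2.3 gives $\gamma_n=\mathbb E\,p(a(X))$. At most $(n+1)G_x(u)$ of the quantiles $a_j(x)$ lie in $[0,u]$. Equation (2) therefore gives the first estimate:

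$$
\sum_{j=1}^n\Pr\{a_j(X)\le u\}\le(n+1)u,\qquad u\ge0. \tag{6}
$$

**Lemma A.1 (Tangent inequality).** *For $0<g<1$, let*

$$
w_j=\frac1n\binom nj\Big(\frac{jg}n\Big)^{j-1}\Big(1-\frac{jg}n\Big)^{n-j-1},\qquad j=1,\dots,n.
$$

*Then $\sum_jw_j=1+g/\{n(1-g)\}$, and for all $a\in\mathbb R^n$,*

$$
p(a)\le(1-g)\exp\Big(\frac g{1-g}-n\sum_{j=1}^nw_ja_j\Big). \tag{7}
$$

**Proof.** *The gradient.* Set $d=g/n$ and $a^\circ_j=jd$, so that $p(a^\circ)=1-g$ by (3). The quantity $-\partial_jp(a^\circ)$ is $n!$ times the volume of the face $u_j=jd$ of the polytope

$$
\{u_1\le\dots\le u_n\le1:\ u_i\ge id\text{ for all }i\}.
$$

This face is a product of two polytopes, for the coordinates before and after $j$. Rescaling (3) gives their volumes as

$$
\frac{(jd)^{j-1}}{j!}\qquad\text{and}\qquad\frac{(1-g)(1-jd)^{n-j-1}}{(n-j)!}.
$$

Hence $-\partial_j\ln p(a^\circ)=nw_j$.

*Two sums.* Differentiating (3) in $d$ gives $\sum_jjw_j=1/(1-g)$. Euler's identity for homogeneous functions gives $\sum_j(1-jd)w_j=1$. Together these give the stated value of $\sum_jw_j$.

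*Log-concavity.* The function $p$ is a multiple of a marginal of the indicator of a convex set in $(a,u)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Thus

$$
\ln p(a)\le\ln(1-g)-n\sum_jw_j(a_j-jd),
$$

which is (7). ∎

### A.3 Proof of Theorem 3.2

*The lower bound.* Put $d=\omega/(n+1)$ and $s(x,y)=|y|$. With probability $\omega$, draw $X=\theta$ uniformly from $[0,1]$, and draw $|Y|$ uniformly from the points $(j-1+\theta)d$, $j=1,\dots,n+1$. Otherwise set $X=2$ and draw $|Y|$ uniformly from $[\omega,1]$. Give $Y$ an independent symmetric sign. Then $|Y|$ is uniform on $[0,1]$, and the regression function is zero.

At $X=\theta$ we have $1-a_j=L-jd$, where $L=1+(1-\theta)d$. Homogeneity and (3) give $p(a)=L^n(1-nd/L)$. Therefore

$$
\gamma_n\ge\frac\omega d\int_1^{1+d}\big(L^n-ndL^{n-1}\big)\,dL=(1+d)^n(1-\omega+d)-(1-\omega).
$$

Since $\omega>1/2$ and $d<1$,

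$$
1-\omega+d\ge(1-\omega)(1+2d)\ge(1-\omega)(1+d)^{3/2}.
$$

Also $\ln(1+d)\ge2d/(2+d)\ge\omega/(n+3/2)$. It follows that

$$
\gamma_n\ge(1-\omega)(e^\omega-1)=\omega+1/\omega-2.
$$

To obtain conditional densities, let the input reveal only which of $M$ equal subintervals contains $\theta$. The quantiles $a_j$ are then those of the right endpoint of that subinterval. The integral becomes a Riemann sum, which converges to it as $M\to\infty$.

*The bound (5).* Take $g=1/2$ in Lemma A.1. Then $q_j=nw_j/(n+1)$ and $\sum_jq_j=1$. The weighted arithmetic–geometric mean inequality gives

$$
p(a)\le\frac e2\exp\Big(-(n+1)\sum_jq_ja_j\Big)\le\frac e2\Big(\prod_jq_j^{\,q_j}\Big)\sum_je^{-(n+1)a_j}.
$$

By (6),

$$
\mathbb E\sum_je^{-(n+1)a_j(X)}\le\int_0^\infty(n+1)^2u\,e^{-(n+1)u}\,du=1.
$$

*The certificate.* For the upper bound in (4), take $g=\omega$ and write $m=\omega/(1-\omega)$. Let

$$
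B_j=\frac{e^{-j\omega}(j\omega)^{j-1}}{j!},\qquad T_j=\sum_{i\ge j}B_i,\qquad j\ge1.
$$

The $B_j$ are the probabilities of a Borel random variable $J$. Its mean is $1+m$, its variance is $\omega/(1-\omega)^3$, and its third central moment is $\omega(1+2\omega)/(1-\omega)^5$ (Consul, 1989). In particular, $\mathbb E J(J-1)<10.1$ and $\mathbb E J^2(J-1)<128.2$. The successive ratios satisfy

$$
B_{j+1}/B_j=\omega^2(1+1/j)^{j-1}\ \uparrow\ e\omega^2<7/8. \tag{8}
$$

Define

$$
\beta(z)=\int_\omega^1\#\{i:uB_i>z\}\,\frac{du}u,
\qquad
\Phi(z)=\int_0^z\beta=\int_\omega^1\sum_i\min\{z,uB_i\}\,\frac{du}u .
$$

Appendix B proves the following lemma.

**Lemma A.2 (Certificate).** *We have $\frac12\int_0^\infty\beta^2\le1-\omega$. Moreover, for $0<v\le e^{\omega m}$,*

$$
R(v):=v(1+\omega m-\ln v)-\sum_{j\ge1}\Phi(vB_j)\le0.0034 .
$$

*Separating the quantiles.* Fix $x$. Put $b_j=na_j(x)$ and $v=\exp(\omega m-\sum_jw_jb_j)$, so that $0<v\le e^{\omega m}<2.11$. Since $m=\omega+\omega m$, inequality (7) reads

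$$
p(a(x))\le\frac{1-\omega}{\omega}\,v. \tag{9}
$$

Let $\Psi(b)=\int_0^\infty(\beta(z)-b)_+\,dz$. Then $\Phi(z)-zb\le\Psi(b)$ for all $z,b\ge0$. Consequently,

$$
\begin{aligned}
v&=v(1+\omega m-\ln v)-\sum_{j\le n}vw_jb_j\\
&\le v(1+\omega m-\ln v)-\sum_{j\le n}\Phi(vw_j)+\sum_{j\le n}\Psi(b_j).
\end{aligned} \tag{10}
$$

*Replacing $w_j$ by $B_j$.* For $j\le n$,

$$
\prod_{i<j}\Big(1-\frac in\Big)\ge1-\frac{j(j-1)}{2n},
\qquad
\Big(1-\frac{j\omega}n\Big)^{n-j-1}\ge\Big(1-\frac{j\omega}n\Big)^{n-j\omega}\ge e^{-j\omega}.
$$

Hence $w_j\ge\{1-j(j-1)/(2n)\}B_j$. This also holds for $j>n$ if we set $w_j=0$ there. Because $\Phi$ is concave and nondecreasing with $\Phi(0)=0$,

$$
\Phi(vw_j)\ge\Big(1-\frac{j(j-1)}{2n}\Big)\Phi(vB_j).
$$

By (8) and $\int_\omega^1du/u=\omega$, we have $\Phi(vB_j)\le\omega(jvB_j+T_{j+1})\le\omega(2.11j+7)B_j$. Therefore

$$
\sum_{j\ge1}\{\Phi(vB_j)-\Phi(vw_j)\}\le\frac\omega{2n}\,(2.11\cdot128.2+7\cdot10.1)<\frac{97}n .
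$$

*Averaging.* By (6) and Lemma A.2,

$$
\mathbb E\sum_{j\le n}\Psi(b_j)=\int_0^\infty\!\int_0^{\beta(z)}\sum_{j\le n}\Pr\{b_j\le b\}\,db\,dz\le\Big(1+\frac1n\Big)(1-\omega).
$$

Combining these estimates with (9) and (10) gives

$$
\gamma_n\le\frac{1-\omega}\omega\Big\{\Big(1+\frac1n\Big)(1-\omega)+0.0034+\frac{97}n\Big\}\le0.333+\frac{75}n. \qquad ∎
$$

### A.4 Proof of Theorem 3.3

*Part (a).* Fatou's lemma and (2) give $\mathbb E\lambda(X)\le1$. Fix $x$ with $\lambda(x)<\infty$, and let $\lambda'>\max\{1,\lambda(x)\}$. Choose $\varepsilon>0$ with $G_x(u)\le\lambda'u$ on $[0,\varepsilon]$.

Containment at $x$ forces $\lambda'U_{(j)}\ge j/(n+1)$ whenever $U_{(j)}\le\varepsilon$. By the Glivenko–Cantelli theorem, the same inequality holds for all $U_{(j)}>\varepsilon$ with probability tending to one. Thus (3) gives $\limsup_np(a(x))\le1-1/\lambda'$.

Let $\lambda'$ decrease to $\max\{1,\lambda(x)\}$ and apply the reverse Fatou lemma. This gives the first inequality. The second follows from $(1-1/\lambda)_+\le\lambda/4$, where the left side is read as zero at $\lambda=0$.

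*Part (b).* Let $H$ be the distribution function of $|Z|$, which is concave on $[0,\infty)$. Then $F(t)=\mathbb E H(t/\sigma(X))$ and $G_x(F(t))=H(t/\sigma(x))$. Dominated convergence gives $\lambda(x)=\bar\sigma/\sigma(x)$, so (a) supplies the upper bound.

Fix $x$ with $\lambda(x)>1$. Jensen's inequality gives $F(t)\le H(t/\bar\sigma)$. Hence $G_x(u)>u$ on $(0,1)$, and $(1-G_x(u))/(1-u)\to0$ as $u\to1$. Given $1<\lambda'<\lambda(x)$ and $\eta>0$, choose $\varepsilon>0$ so that

$$
G_x(u)\ge\lambda'u\ \text{ on }[0,\varepsilon],\qquad 1-G_x(u)\le\eta(1-u)\ \text{ on }[1-\varepsilon,1].
$$

A constraint in Lemma 2.3 can fail in three ranges.

- A failure with $U_{(j)}\le\varepsilon$ has probability at most $1/\lambda'$, by (3).
- A failure with $U_{(j)}\in[\varepsilon,1-\varepsilon]$ has vanishing probability, because $G_x(u)-u$ is bounded away from zero there.
- A failure with $U_{(j)}\ge1-\varepsilon$ and $k=n+1-j$ implies $(1-U_{(j)})/k>1/\{\eta(n+1)\}$. The left side is the average of the last $k$ uniform spacings. The spacings are exchangeable, so these averages form a reverse martingale with mean $1/(n+1)$. Doob's maximal inequality bounds the probability of any such failure by $\eta$.

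Thus $\liminf_np(a(x))\ge1-1/\lambda(x)$. Fatou's lemma completes the proof. ∎

### A.5 Proof of Proposition 3.4

*Upper bound.* The function $\phi=\mathbf 1\{h<1\}/h$ is nonincreasing. Conformal validity therefore gives $\mathbb E\,\phi(\pi_X(Y))\le\int_0^1\phi$.

If $P_x\notin\mathcal M_x^h$, then (1) gives $t\in(0,1)$ with $P_x(h\circ\pi_x\le t)>t$. This implies $\int\phi\circ\pi_x\,dP_x>1$. Markov's inequality, applied over the calibration sample and $X$, gives the bound.

*Lower bound.* Assume $\int_0^1\phi>0$. Choose $[\alpha,\alpha']\subset(0,1)$ and $\varepsilon>0$ such that

$$
(1+\varepsilon)h(\alpha')\le1,\qquad \Lambda:=\int_\alpha^{\alpha'}\frac{dt}{(1+\varepsilon)h(t)}\le1.
$$

These choices can make $\Lambda$ arbitrarily close to $\min\{1,\int_0^1\phi\}$.

Give $X$ the density $1/\{(1+\varepsilon)h(x)\}$ on $[\alpha,\alpha']$, and put its remaining mass at $2$. Given $X=x\in[\alpha,\alpha']$, set $Y=x$ with probability $(1+\varepsilon)h(x)$. In all other cases, draw $Y$ uniformly from $[0,1]\setminus[\alpha,\alpha']$.

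Then $Y$ is uniform on $[0,1]$, the score $|y-1|$ is tie-free, and $\pi_x(x)\to x$ almost surely. For each $x\in[\alpha,\alpha']$, eventually $P_x(\{x\})>h(\pi_x(x))$. The failure probability therefore has limit inferior at least $\Lambda$. ∎

### A.6 Proof of Proposition 3.5

*Part (a).* If the raw contour attains one, normalisation changes nothing. Otherwise $y_x^\star$ is the only response whose normalised value exceeds $n/(n+1)$. By (1), containment then requires $P_x(\{y_x^\star\})\ge1/(n+1)$.

*Part (b).* Let $p_1\ge p_2\ge\cdots$ be the class probabilities at $x$. The label of rank $r$ has score $s_r=\sum_{i\le r}p_i-V_rp_r$, with independent uniform variables $V_r$. The score of the true label is uniform, so the p-value of rank $r$ tends to $1-s_r$.

The first label is eventually the unique maximiser. The upper probability of its complement tends to $1-p_1-(1-V_2)p_2$. If $p_2>0$, this is below the true probability $1-p_1$. If $p_2=0$, then $P_x$ is the point mass at the maximiser, which lies in the normalised core.

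*Part (c).* Let $X$ and $Y$ be independent and uniform on $[0,1]$. In a sample of size $n+1$, let $r_i$ be the rank of $X_i$, and let $\tau$ be the fractional part of $\sum_iY_i$. Give example $i$ the score

$$
\big(r_i+\lfloor(n+1)\tau\rfloor\big)\bmod(n+1).
$$

These scores are permutation-equivariant and distinct. Given the other examples and the test input, $\tau$ is uniform. The test p-value is therefore conditionally uniform on its grid, and (1) holds. ∎

## B VERIFICATION OF THE CERTIFICATE

This appendix proves Lemma A.2. We use $\int_\omega^1du/u=\omega$ and $m(1-\omega)=\omega$ throughout. Numerically, $m=1.31023\ldots$ and $\omega m=0.74309\ldots$.

### B.1 Reduction to one convex function

Define

$$
k(v,u)=\sum_{i,j}\min\{vB_j,uB_i\},\qquad
\delta(r)=\sum_{j>i}(B_j-rB_i)_+ .
$$

The function $\delta$ is nonnegative, convex and nonincreasing. By (8), it vanishes on $[7/8,1]$.

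The kernel $k$ is symmetric. For $u\le v$, the terms with $j\le i$ sum to $(1+m)u$, and those with $j>i$ sum to $mv-v\delta(u/v)$. Hence

$$
k(v,u)=k_0(v,u)-\max\{u,v\}\,\delta\Big(\frac{\min\{u,v\}}{\max\{u,v\}}\Big),
\qquad k_0(v,u)=\min\{u,v\}+m(u+v). \tag{11}
$$

The first assertion of the lemma follows:

$$
\frac12\int_0^\infty\beta^2=\frac12\iint_{[\omega,1]^2}k\,\frac{du\,dv}{uv}
\le\frac12\iint_{[\omega,1]^2}k_0\,\frac{du\,dv}{uv}=(1-\omega-\omega^2)+\omega^2=1-\omega.
$$

Next, $\sum_j\Phi(vB_j)=\int_\omega^1k(v,u)\,du/u$. Integrating (11) gives $R=\Delta-A$, where

$$
\Delta(v)=\int_\omega^1(k_0-k)(v,u)\,\frac{du}u,
\qquad
A(v)=\begin{cases}
v\ln(v/\omega)-v+\omega,&v\le\omega,\\
0,&\omega\le v\le1,\\
v\ln v-v+1,&v\ge1.
\end{cases}
$$

The function $\Delta$ is convex, because

$$
(k_0-k)(v,u)=\sum_{j>i}\{(vB_j-uB_i)_++(uB_j-vB_i)_+\}.
$$

### B.2 Five numerical bounds

Group the terms of $\delta(r)$ by the lag $\ell=j-i$. By (8), $B_{i+\ell}/B_i$ increases with $i$. If $i_\ell$ is the first index at which this ratio exceeds $r$, lag $\ell$ contributes exactly $T_{i_\ell+\ell}-rT_{i_\ell}$.

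The table lists every $i_\ell$ below $20$. All other lags together contribute at most

$$
T_{20}\sum_{\ell\text{ unlisted}}\big((7/8)^\ell-r\big)_+,\qquad T_{20}<0.00301.
$$

Each entry is a finite computation from $B_1=\omega$, recursion (8) and $T_j=1-\sum_{i<j}B_i$. Values are rounded upwards.

| $r$ | $i_1,i_2,\dots$ | Listed lags | Other lags | Bound on $\delta(r)$ |
|---|---|---|---|---|
| $0.25$ | 1, 2, 4, 6, 9, 13 | 0.26460 | 0.00091 | 0.27 |
| $0.45$ | 2, 5, 10 | 0.06570 | 0.00060 | 0.067 |
| $\omega$ | 3, 10 | 0.02174 | 0.00037 | 0.0222 |
| $0.65$ | 5, 18 | 0.00771 | 0.00006 | 0.0078 |
| $0.75$ | 10 | 0.00087 | 0.00005 | 0.001 |

Convexity now gives

$$
\delta(r)\le0.52-r\ \text{ on }[0.25,0.45],\qquad
\delta(r)\le0.0222+0.39(\omega-r)\ \text{ on }[0.45,\omega]. \tag{12}
$$

The functions $\delta(r)/r$ and $\delta(r)/r^2$ are convex, being products of nonnegative, nonincreasing convex functions. The trapezoidal rule with nodes $\omega,0.65,0.75,0.875$ therefore gives the upper bounds

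$$
\int_\omega^1\frac{\delta(r)}r\,dr<0.0029,\qquad
\int_\omega^1\frac{\delta(r)}{r^2}\,dr<0.0048. \tag{13}
$$

### B.3 The bound on $R$

Write $\varepsilon_0=0.0034$.

*The range $1\le v\le e^{\omega m}$.* Here $\omega/v>0.25$, and

$$
\Delta(v)\le v\int_{\omega/v}^1\delta(r)\,\frac{dr}r,\qquad
A(v)=v\int_{\omega/v}^\omega\Big(1-\frac r\omega\Big)\frac{dr}r .
$$

By (13),

$$
\frac{R(v)-\varepsilon_0}v\le0.0029-\varepsilon_0+\int_{\omega/v}^\omega\Big[\delta(r)-1+\frac{(1+\varepsilon_0)r}\omega\Big]\frac{dr}r .
$$

By (12), the bracket is negative on $[0.25,0.45]$. On $[0.45,\omega]$ it is at most $0.0256-1.37(\omega-r)$, which is positive only if $r>0.54$. The integral is thus at most $0.0256^2/(2\cdot1.37\cdot0.54)<0.0005$. Hence $R(v)\le\varepsilon_0$.

*The range $1/4\le v\le\omega$.* Here

$$
\Delta(v)\le v\int_v^1\delta(r)\,\frac{dr}{r^2},\qquad
A(v)=v\int_v^\omega(\omega-r)\,\frac{dr}{r^2}.
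$$

By (13),

$$
\frac{R(v)-\varepsilon_0}v\le0.0048-\frac{\varepsilon_0}\omega+\int_v^\omega\big[\delta(r)-(\omega-r)-\varepsilon_0\big]\frac{dr}{r^2}.
$$

The bracket is again negative on $[0.25,0.45]$. On $[0.45,\omega]$ it is at most $0.0188-0.61(\omega-r)$, which is positive only if $r>0.53$. The integral is at most $0.0188^2/(2\cdot0.61\cdot0.53^2)<0.0011$. Since $\varepsilon_0/\omega>0.0059$, we obtain $R(v)\le\varepsilon_0$.

*The range $\omega\le v\le1$.* Here $R=\Delta$ is convex, and both endpoints have been treated.

*The range $0<v\le1/4$.* Let $\chi(t)=k(1,t)=\sum_{i,j}\min\{B_i,tB_j\}$. We claim that

$$
\chi(t)\ge3.574+1.764\ln t,\qquad t\ge1/0.45. \tag{14}
$$

For $1/0.45\le t\le4$, (11) and (12) give $\chi(t)\ge3.31+0.79t$. This implies (14), because the minimum of $0.79t-1.764\ln t$ exceeds $0.34$.

For $t\ge4$, let $j(i)$ be the first index with $tB_{j(i)}<B_i$. The right derivative of the concave function $\chi$ satisfies

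$$
t\chi'(t)=\sum_itT_{j(i)}\ge\sum_iB_i\,\frac{T_{j(i)}}{B_{j(i)-1}} .
$$

The ratio $T_j/B_{j-1}$ increases with $j$, by (8). The inequalities $4B_2>B_1$, $4B_4>B_2$ and $4B_5>B_3$ give $j(1)\ge3$, $j(2)\ge5$, and $j(i)\ge6$ for $i\ge3$. Thus

$$
t\chi'(t)\ge\frac{B_1T_3}{B_2}+\frac{B_2T_5}{B_4}+\frac{T_3T_6}{B_5}>1.82,
$$

which extends (14) to all $t\ge4$.

Finally, $u/v\ge4\omega>1/0.45$ for $u\in[\omega,1]$, and $1.764>1/\omega$. Hence

$$
\sum_j\Phi(vB_j)=v\int_\omega^1\chi(u/v)\,\frac{du}u\ge v\Big(3.574\,\omega-\frac\omega2-\ln v\Big).
$$

Since $3.074\,\omega>1.7433>1+\omega m$, this gives $R(v)\le0$. ∎
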